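# Event-Triggered Input-to-State Stabilization under Measurement Noise: Global Feedback Linearizability Suffices Exactly for One Input or Full Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered designs that tolerate measurement noise usually start from a controller that is already input-to-state stable (ISS) with respect to measurement errors. For a nonlinear plant such a controller need not exist, and the difficulty depends on the coordinates in which the noise acts. We study globally feedback linearizable plants with $n$ states and $m$ inputs, whose full state is measured with bounded additive noise. If $m=1$ or $m=n$, every such plant has an event-triggered controller with memory that achieves global ISS. The controller uses no bound on the noise, and its inter-event times are bounded below in terms of the sizes of the initial state and the noise. If $1<m<n$, there is such a plant for which no causal controller achieves even practical stability with bounded inputs, however small the noise level. The positive results rest on a necessary and sufficient condition that applies to all continuously differentiable plants with a stabilizable linearization. These are existence results, and the gains we obtain are large.

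## I. Introduction

Event-triggered control (ETC) lets the measured behavior of a plant decide when data are transmitted [2], [3]. Measurement noise can make the transmission times accumulate [4]. Scheres, Postoyan and Heemels [1] showed how to prevent this for a broad family of triggering rules. Given a bound on the noise, they obtain input-to-state practical stability and a positive minimum inter-event time, without differentiating the noise. Like [2], [3], they proceed by emulation, so a controller that is ISS with respect to measurement errors must be supplied first [1, Assumptions 2–4]. This leaves open which plants can be robustified at all.

That question is older than the recent work on ETC. Freeman and Kokotović [5] gave a positive answer for plants that are in strict-feedback form *in the measured coordinates*; see also [6]. Freeman [7] then constructed a stabilizable planar plant for which every continuous static feedback fails under small sensor errors. Time-varying feedback helps in special cases, including scalar plants [8], [9]. The closest work to ours is that of Sanfelice and Teel [10]. Their hybrid controller achieves practical ISS for a class containing Freeman's example and minimum-phase plants of relative degree one. Results for general asymptotically controllable plants require the measurement error to be sufficiently small [11], [12], and computational designs provide sufficient conditions [13]. To our knowledge, the question has remained open even for feedback linearizable plants. The obstacle is that the linearizing coordinates can turn a small measurement error into one as large as the state.

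We show that global feedback linearizability guarantees a solution exactly when there is one input or there are as many inputs as states. In both cases the solution is an event-triggered controller with a zero-order hold. It achieves ISS with no offset and no knowledge of the noise level, and it has a semi-global minimum inter-event time. For every other number of inputs we give a plant with a rational right-hand side that defeats all causal controllers with bounded inputs. The single-input result extends to non-affine triangular plants with process disturbances, provided each equation can be driven arbitrarily fast in either direction by the next variable and the linearization is stabilizable.

Away from the origin, our controller does not estimate the linearizing coordinates. It uses only the norm of the measurement and sweeps the state space until the state passes close to the origin. Several ingredients have precedents. Switching the direction of the input in response to a coarse measurement is in the spirit of [10]. Nested time scales are common in semi-global stabilization [14]. Trying finitely many candidates in turn comes from switching adaptive control [15], and our supervisor resembles the zooming strategies of quantized control [16].

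Sections II–IV introduce the notation, the problem and the controller model. Section V states the main results, and Section VI treats the three ranges of $m$. Section VII shows that two simpler kinds of controller do not suffice, and Section VIII concludes. The general characterization is proved in the Appendix.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\mathbb B_r$ for the closed Euclidean ball of radius $r$ about the origin. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. The set $\mathcal{PC}$ consists of the right-continuous signals on $\mathbb R_{\ge0}$ that have left limits and finitely many jumps in each bounded interval.

### B. Feedback linearizable plants

Consider $\dot x=a(x)+b(x)u$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$, smooth $a$ and $b$, and $a(0)=0$. This plant is *globally feedback linearizable* if a smooth diffeomorphism $z=\Phi(x)$ of $\mathbb R^n$ with $\Phi(0)=0$ transforms it into

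$$\dot z=A_\circ z+B_\circ\big(\phi(z)+\psi(z)u\big).\tag{1}$$

Here $(A_\circ,B_\circ)$ is controllable, $B_\circ$ has rank $m$, the maps $\phi$ and $\psi$ are smooth, and $\psi(z)$ is invertible for every $z$.

## III. Problem formulation

We consider a single plant whose full state is measured with noise,

$$\dot x=f(x,u,v),\qquad \tilde y=x+w,\tag{2}$$

where $f$ is continuously differentiable and $f(0,0,0)=0$. The process disturbance $v$ and the measurement noise $w$ are collected in $\nu=(v,w)$. We put $\|\nu\|:=\max\{\sup|v|,\sup|w|\}$, with suprema over the time interval under consideration.

**Assumption 1.** The signal $\nu$ is bounded and belongs to $\mathcal{PC}$.

This assumption is in force throughout. No bound on $\nu$ is given to the controllers that we construct in the end.

To say what can be achieved by any means, we use a wide class of controllers. A *causal controller* is a map $\mathcal C$ from signals $\tilde y\in\mathcal{PC}$ to locally bounded measurable inputs, such that signals agreeing on $[0,t)$ produce inputs agreeing on $[0,t)$. A *closed-loop solution* on $[0,t]$ is a solution of (2) on that interval with $u=\mathcal C(\tilde y)$.

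**Definition 1.** A causal controller *steers $\mathbb B_R$ into $\mathbb B_{R'}$ under noise level $\rho$* if there are $\Theta,M>0$ with the following property. Every closed-loop solution on an interval $[0,t]\subseteq[0,\Theta]$ with $|x(0)|\le R$ and $\|\nu\|\le\rho$ satisfies $|x|\le M$, and $|u|\le M$ almost everywhere. If $t=\Theta$, it also satisfies $|x(\Theta)|\le R'$.

Steering is a weak requirement, since it concerns a finite horizon and the controller may depend on $R$ and $\rho$. Our objective is stronger. We seek one event-triggered controller, with transmission times $0=t_0<t_1<\cdots$, that has the following properties.

**(a)** There are $\alpha,\gamma\in\mathcal K_\infty$ and $\lambda>0$ such that, for all $x(0)$ and $\nu$, the solution exists for all $t\ge0$ and

$$|x(t)|\le\alpha(|x(0)|)\,e^{-\lambda t}+\gamma(\|\nu\|).\tag{3}$$

Moreover, $\nu(t)\to0$ implies $x(t)\to0$.

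**(b)** For each $\Delta>0$ there are $\tau_{\rm MIET},\bar u>0$ such that $t_{k+1}-t_k\ge\tau_{\rm MIET}$ for all $k$, and $|u|\le\bar u$, whenever $|x(0)|\le\Delta$ and $\|\nu\|\le\Delta$.

We call such a controller a *robust event-triggered stabilizer*. Its memory is initialized by the designer at $t=0$.

## IV. Controller model

At time $t_k$ the sensor transmits $\tilde y(t_k)$. From the samples received so far, the controller selects an input value and two numbers $T,M>0$. The input is held until

$$t_{k+1}:=\inf\big\{t>t_k\;\big|\;t-t_k\ge T\ \lor\ (t-t_k)\,|\tilde y(t)|\ge TM\big\}.\tag{4}$$

Since $T$ and $M$ depend only on transmitted samples, the sensor can compute them too.

We call $t_{k+1}$ an *alarm* if $|\tilde y(t_{k+1})|\ge M$. By right-continuity of $\tilde y$, a transmission that is not an alarm occurs at $t_k+T$. The threshold $TM/(t-t_k)$ is infinite just after a transmission, which prevents bounded noise from causing another one immediately. It is finite at all later times, which prevents the state from escaping unnoticed.

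Our controllers are assembled from finite pieces. A *routine* has a sampling period $T$, an input bound and a maximal duration. At each sampling instant $0,T,2T,\ldots$ it reads $\tilde y$. On the basis of its readings so far, it then either selects an input to hold for one period or stops. It runs for at least one period.

A *run* is a resulting solution of (2), up to the stopping time. Its sampling instants include the first and the last one. A family of runs is *uniformly bounded* if none of them escapes and all of them stay in a common ball.

**Definition 2.** An *$(r,\rho)$-search* is a routine whose runs with $|x(0)|\le2r$ and $\|\nu\|\le\rho$ are uniformly bounded and each have a sampling instant at which $|x|\le r/4$.

A search only has to pass through the smaller ball. It need not remain there.

## V. Main results

### A. Feedback linearizable plants

**Theorem 1.** *Let $1\le m\le n$.*

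1. *If $m=1$ or $m=n$, every globally feedback linearizable plant with $n$ states and $m$ inputs has a robust event-triggered stabilizer.*
2. *If $1<m<n$, there is a globally feedback linearizable plant with $n$ states, $m$ inputs and a rational right-hand side for which the following holds. For any $\bar w>0$, $d\ge0$, $\beta\in\mathcal{KL}$ and nondecreasing $\mu$, no causal controller ensures*

$$|x(t)|\le\beta(|x(0)|,t)+d,\qquad |u(t)|\le\mu(|x(0)|)\tag{5}$$

*along all closed-loop solutions with $\sup|w|\le\bar w$.*

The proof is given in Section VI. It uses the following general results.

### B. A necessary and sufficient condition

**Assumption 2.** The pair $(A_*,B_*):=\big(\partial_xf(0,0,0),\,\partial_uf(0,0,0)\big)$ is stabilizable.

**Theorem 2.** *Under Assumption 2, the following statements about (2) are equivalent.*

- *i) There is $\gamma_0\in\mathcal K_\infty$ such that, for all $R,\rho>0$, some causal controller steers $\mathbb B_R$ into $\mathbb B_{\gamma_0(\rho)}$ under noise level $\rho$.*
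- *ii) There is $\varrho\in\mathcal K_\infty$ such that an $(r,\varrho(r))$-search exists for every $r>0$.*
- *iii) The plant has a robust event-triggered stabilizer with triggering rule (4).*

Thus, under Assumption 2, restricting attention to event-triggered controllers with a minimum inter-event time does not shrink the class of plants that can be robustified. The passage from arbitrary controllers to routines is provided by the next lemma, which does not need Assumption 2.

**Lemma 1.** *Suppose a causal controller steers $\mathbb B_R$ into $\mathbb B_{R'}$ under noise level $2\rho$. Then there is a routine whose runs with $|x(0)|\le R$ and $\|\nu\|\le\rho$ are uniformly bounded and end in $\mathbb B_{R'+\rho}$.*

Both results are proved in the Appendix.

**Remark 1.** The searches constructed below use large inputs and fast sampling. As a result, $\alpha$ and $\gamma$ in (3) may grow very quickly, and $\tau_{\rm MIET}$ may be very small. Near the origin and under small noise, the controller samples periodically. We make no claim about savings in communication.

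## VI. Case studies

### A. Single-input plants

Let $m=1$. We treat a class that is larger than (1).

**Assumption 3.** There is a $C^1$ diffeomorphism $z=\Phi(x)$ of $\mathbb R^n$ with $\Phi(0)=0$ that transforms (2) into

$$\dot z_0=f_0(z_0,v),\qquad \dot z_k=f_k(z_0,\ldots,z_{k+1},v),\quad k=1,\ldots,\ell.\tag{6}$$

Here $\ell\ge1$, the variables $z_1,\ldots,z_\ell$ are scalar, $z_{\ell+1}:=u$, and all the $f_k$ are continuous. The block $z_0\in\mathbb R^{n-\ell}$ may be absent, and if present it is ISS with respect to $v$. For $k\ge1$, we have $f_k\to\pm\infty$ as $z_{k+1}\to\pm\infty$, uniformly on bounded sets of the other arguments.

The noise acts on $x$, and no growth condition is placed on $\Phi$.

**Proposition 1.** *Under Assumption 3, item ii) of Theorem 2 holds. If Assumption 2 holds as well, the plant has a robust event-triggered stabilizer.*

We first describe the only information that the search will use. Since $\Phi$ is a homeomorphism fixing the origin, there are $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ with $\underline\alpha(|z|_\infty)\le|x|\le\overline\alpha(|z|_\infty)$. Fix $\rho>0$ and suppose $\|\nu\|\le\rho$. A sample *passes test $W$* if $|\tilde y|\le\overline\alpha(W)+\rho$. With $\kappa(W):=\underline\alpha^{-1}(\overline\alpha(W)+2\rho)\ge W$, we have

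$$|z|_\infty\le W\ \Longrightarrow\ \text{the sample passes test }W\ \Longrightarrow\ |z|_\infty\le\kappa(W).\tag{7}$$

Split the state into a head $p_k:=(z_0,\ldots,z_k)$ and a tail $q_k:=(z_{k+1},\ldots,z_\ell)$. The next lemma moves $z_k$ by a small amount, at high speed and in a chosen direction. During the move the tail is briefly close to zero, so that a test at that instant gives information about the head.

**Lemma 2.** *Let $k\in\{0,\ldots,\ell\}$, $A>0$ and $\varepsilon\in(0,1]$. There are a compact set $Q\supseteq\{q_k:|q_k|_\infty\le A\}$ and two routines $S^s$, $s=\pm1$, with a common period, for which the following holds. The runs of $S^s$ with $|p_k(0)|_\infty\le A$, $q_k(0)\in Q$ and $\|\nu\|\le\rho$ are uniformly bounded. Each of them, with $\tau$ denoting its duration, satisfies*

- *(P1) $|p_k(t)-p_k(0)|_\infty\le\varepsilon$ for all $t\in[0,\tau]$;*
- *(P2) $q_k(\tau)\in Q$;*
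- *(P3) $|q_k|_\infty\le\varepsilon$ at some sampling instant;*
- *(P4) $s\,(z_k(\tau)-z_k(0))\ge\tau/\varepsilon$, provided $k\ge1$.*

*Proof.* We use downward induction on $k$. For $k=\ell$ the tail is empty. Choose $U$ such that $sf_\ell(z,sU,v)\ge1/\varepsilon$ for $s=\pm1$, $|z|_\infty\le A+1$ and $|v|\le\rho$. Let $S^s$ hold $u=sU$ for a single period, short enough for (P1). Then (P4) holds as well.

Now let $k<\ell$, assume the lemma for $k+1$, and write $\zeta:=z_{k+1}$.

*Step 1: constants.* Put $H:=\kappa(A+1)+1$. Choose $V\ge H+2$ so large that, if $k\ge1$,

$$sf_k\ge2/\varepsilon\quad\text{whenever } s=\pm1,\ \ |p_k|_\infty\le A+1,\ \ s\zeta\ge V-2,\ \ |v|\le\rho.\tag{8}$$

Put $A':=\kappa(V)+2$. Let $F\ge1$ bound $|(f_0,\ldots,f_k)|_\infty$ for $|p_k|_\infty\le A+1$, $|\zeta|\le A'$ and $|v|\le\rho$. By the triangular structure, this bound does not involve $q_{k+1}$. Set

$$\tau_0:=\frac{\varepsilon}{2F},\qquad \varepsilon':=\frac{\tau_0}{9A'(1+F)}\le\frac\varepsilon2 .$$

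Apply the induction hypothesis with $(A',\varepsilon')$. It yields a set $Q'$ and two routines, whose runs we call *moves* in direction $\pm1$. Define $Q:=[-H,H]\times Q'$.

*Step 2: the routine.* A move *passes* a test if at least one of its samples does, and it *fails* otherwise. For $\sigma=\pm1$, define three operations.

- $\mathrm{Out}(\sigma)$: make moves in direction $\sigma$ until one fails test $V$.
- $\mathrm{Back}(\sigma)$: make moves in direction $-\sigma$ until one passes test $A+1$.
- $\mathrm{Hold}(\sigma)$: make moves until at least $\tau_0$ time units have elapsed in this operation. Use direction $-\sigma$ if the preceding move failed test $V$, and direction $\sigma$ otherwise.

The routine $S^s$ executes

$$\mathrm{Out}(-s),\quad\mathrm{Back}(-s),\quad\mathrm{Out}(s),\quad\mathrm{Hold}(s),\quad\mathrm{Back}(s).$$

In any case it stops at the first sampling instant after $2\tau_0$.

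*Step 3: what a move reveals.* As long as $|\zeta|\le A'$ and $t\le2\tau_0$, the head $p_k$ has moved by at most $2F\tau_0=\varepsilon$, so $|p_k|_\infty\le A+1$. Step 4 verifies these two conditions for each move using only the test results of earlier moves. We may therefore argue by induction over the moves. In particular, each move starts with $|p_{k+1}|_\infty\le A'$ and $q_{k+1}\in Q'$, so it has properties (P1)–(P4) with parameter $\varepsilon'$.

During a move, $\zeta$ stays within $\varepsilon'\le\frac12$ of its starting value. For $W\in\{A+1,V\}$, it follows that throughout the move

$$|\zeta|\le\kappa(W)+1\ \text{ if it passes test }W,\qquad |\zeta|>W-1\ \text{ if it fails test }W.\tag{9}$$

The first claim follows from (7). For the second, take the sample at which $|q_{k+1}|_\infty\le\varepsilon'$. There $|z|_\infty>W$ by (7), and $\zeta$ is the only component that can exceed $W$ in magnitude.

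By (P4), a move in direction $\sigma$ increases $\sigma\zeta$ by at least its duration divided by $\varepsilon'$. Hence a single move lasts at most $(\varepsilon')^2$. Likewise, consecutive moves in one direction with $|\zeta|\le A'$ last at most $2A'\varepsilon'$ in total. There are finitely many of them, because each lasts at least one period.

*Step 4: the operations.* Let $I:=[V-\frac32,\,A'-\frac12]$.

Suppose $\mathrm{Out}(\sigma)$ starts with $|\zeta|\le H$. Each of its moves is either the first one or follows a move that passed test $V$. So each starts with $|\zeta|\le\kappa(V)+1=A'-1$ and keeps $|\zeta|\le A'-\frac12$. The operation therefore ends within time $2A'\varepsilon'$. At its end, $\sigma\zeta\ge-H$ by (P4), while $|\zeta|>V-1>H$ by (9). Thus $\sigma\zeta\in I$.

Suppose $\mathrm{Hold}(s)$ starts with $s\zeta\in I$. We claim that all its moves end with $s\zeta\in I$. A move in direction $s$ follows a pass, so it starts with $s\zeta\le A'-1$, and it increases $s\zeta$ by at most $\frac12$. A move in direction $-s$ follows a failure, so it starts with $s\zeta>V-1$, and it decreases $s\zeta$ by at most $\frac12$. This proves the claim. Consequently $V-2\le s\zeta\le A'$ throughout the operation, which lasts between $\tau_0$ and $\tau_0+(\varepsilon')^2$.

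Suppose $\mathrm{Back}(\sigma)$ starts with $\sigma\zeta\in I$. By (9), $\zeta$ does not vanish during a move that fails test $A+1$. So each move starts with $0<\sigma\zeta\le A'-\frac12$ and keeps $|\zeta|\le A'$. The operation ends within time $2A'\varepsilon'$, and then $|\zeta|\le H$ by (9).

The five operations can thus be concatenated. Their total duration is $\tau=\tau_0+\tau_1$ with

$$0\le\tau_1\le9A'\varepsilon'=\frac{\tau_0}{1+F}.$$

In particular $\tau<2\tau_0$, as required in Step 3.

*Step 5: conclusion.* Uniform boundedness is inherited from the moves, and (P1) was shown in Step 3. Property (P2) holds because the last operation ends with $|\zeta|\le H$ and $q_{k+1}\in Q'$.

The two Out operations end with opposite signs of $\zeta$, so $\zeta$ vanishes during some move. Throughout that move $|\zeta|\le2\varepsilon'\le\varepsilon$, and at one of its samples $|q_{k+1}|_\infty\le\varepsilon'$. This gives (P3).

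Finally, if $k\ge1$, then (8) applies during Hold, and

$$s\,(z_k(\tau)-z_k(0))\ge\frac{2\tau_0}{\varepsilon}-F\tau_1\ge\frac{2\tau_0-F\tau_1}{\varepsilon}\ge\frac{\tau_0+\tau_1}{\varepsilon}.$$

This is (P4). ∎

*Proof of Proposition 1.* Let $|z_0(t)|_\infty\le\beta_z(|z_0(0)|_\infty,t)+\gamma_z(\|\nu\|)$ with $\beta_z\in\mathcal{KL}$ and $\gamma_z\in\mathcal K_\infty$. If $z_0$ is absent, take $\gamma_z$ to be the identity. Put

$$\varepsilon_r:=\overline\alpha^{-1}(r/4),\qquad \varrho(r):=\gamma_z^{-1}(\varepsilon_r/2).$$

Fix $r$, and consider $|x(0)|\le2r$ and $\|\nu\|\le\rho:=\varrho(r)$. There is $A$ that bounds both $|z(0)|_\infty$ and $\sup_t|z_0(t)|_\infty$. There is also $t^*$ such that $|z_0(t)|_\infty\le\varepsilon_r$ for $t\ge t^*$.

Apply Lemma 2 with $k=0$ and $\varepsilon=\min\{1,\varepsilon_r\}$. Repeat $S^{+1}$ until a repetition that began after $t^*$ has been completed. By (P2) and the choice of $A$, the lemma applies to every repetition. By (P3), the last one has a sample with $|z|_\infty\le\varepsilon_r$, and hence $|x|\le r/4$. This routine is an $(r,\varrho(r))$-search. The last assertion follows from Theorem 2. ∎

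### B. Fully actuated plants

With $n$ inputs, the direction in which an input acts may be impossible to infer from the measurement. However, a fast motion can be undone without knowing where it led.

**Proposition 2.** *Let $f(x,u,v)=a(x,v)+b(x)u$ with $b(x)$ invertible for all $x$. Then an $(r,r)$-search exists for every $r>0$.*

*Proof.* Consider the driftless system $\xi'=b(\xi)\bar u$ in a time variable $\theta\in[0,1]$. The input $\bar u(\theta)=-b((1-\theta)\xi_0)^{-1}\xi_0$ takes $\xi_0$ to the origin along a straight line. Approximate these inputs by step functions and use continuous dependence and compactness. This gives step functions $\bar u^1,\ldots,\bar u^N$ with dyadic breakpoints, such that every point of $\mathbb B_{2r}$ is taken by at least one of them into $\mathbb B_{r/8}$ without leaving $\mathbb B_{2r+1}$.

For $\eta\in(0,1]$, apply inputs of the form $u(t)=\bar u(t/\eta)/\eta$. In the time $\theta=t/\eta$, the plant becomes

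$$x'=b(x)\bar u+\eta\,a(x,v).$$

Put $D:=4r+3$. Choose a sampling step in $\theta$, independent of $\eta$, of which all breakpoints are multiples. Take it so small that $x$ moves by less than $1$ per step while in $\mathbb B_D$.

The routine performs $N$ trials. Trial $i$ plays $\bar u^i$ until it is finished, or until a step ends with $|\tilde y|>3r+2$. It then plays the applied portion again, in reverse order and with the opposite sign.

Let $\xi$ solve the driftless system with the same input and $\xi(0)=x(0)$. In each reverse phase $\xi$ retraces its path exactly, so every trial starts with $\xi=x(0)$.

Put $\varepsilon:=\min\{1,r/8\}$ and consider an initial interval on which $|x-\xi|\le\varepsilon$. There, every forward step starts with $|x|\le D-1$. So $|x|\le D$ and $|\xi|\le D+1$ in the forward phases. The bound on $\xi$ carries over to the reverse phases, where it gives $|x|\le D+2$. Gronwall's inequality on $\mathbb B_{D+2}$, over $\theta\le2N$, now yields $|x-\xi|\le C\eta$ with $C$ independent of $\eta$ and of the run. Choose $\eta$ with $C\eta<\varepsilon$. By continuity, these bounds then hold during the whole run.

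In a trial that suits $x(0)$ we have $|x|\le2r+2$, and hence $|\tilde y|\le3r+2$. Its forward phase is therefore completed, and it ends with $|x|\le r/8+\varepsilon\le r/4$. ∎

### C. All other numbers of inputs

Let $1<m<n$ and consider

$$\dot x_1=x_1+\frac{h(x_2,x_3)}{1+x_1^2},\qquad h(x_2,x_3):=\frac{x_2}{1+x_3^2(1+x_2^2)},\qquad \dot x_{i+1}=u_i,\ \ i=1,\ldots,m.\tag{10}$$

If $n>m+1$, complete (10) with the filters $\dot x_{m+2}=x_1-x_{m+2}$ and $\dot x_i=x_{i-1}-x_i$ for $m+2<i\le n$.

This plant is globally feedback linearizable. To see it, replace $(x_2,x_3)$ by

$$z_3=x_3\sqrt{1+x_2^2},\qquad z_2=\frac{x_2}{(1+x_1^2)(1+z_3^2)},$$

and keep the other coordinates. The inverse is given by $x_2=z_2(1+x_1^2)(1+z_3^2)$ and $x_3=z_3/\sqrt{1+x_2^2}$, so this is a global diffeomorphism. We obtain $\dot x_1=x_1+z_2$. The inputs $(u_1,u_2)$ enter $(\dot z_2,\dot z_3)$ through the invertible matrix $\partial(z_2,z_3)/\partial(x_2,x_3)$. After feedback, the plant consists of the controllable linear cascade $z_2\to x_1\to x_{m+2}\to\cdots\to x_n$ and $m-1$ separate integrators.

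With one input, the values of $z_{k+1}$ that push $z_k$ in a given direction contain a half-line, and a coarse sensor can find a half-line. In (10), the values of $(x_2,x_3)$ that reduce a large $x_1$ form a thin region. Indeed, although $h$ is unbounded,

$$\int_{\mathbb R}|h(x_2,x_3)|\,dx_3=\frac{\pi|x_2|}{\sqrt{1+x_2^2}}\le\pi\quad\text{for every }x_2.\tag{11}$$

**Proposition 3.** *Let $\rho>0$, $\varepsilon:=\min\{1,\rho/\sqrt n\}$ and $P\ge3/\varepsilon$. Every routine for (10) has a run with $|x(0)|\le P+\rho$ and continuous noise $|w|\le\rho$, along which $|x(t)|\ge Pe^t-\rho$.*

*Proof.* Delete the term containing $h$ from (10). Run the routine on the resulting linear system, without noise, from $(P,0,\ldots,0)$. Let $\xi$ and $u$ be the state and the input of this run, and let $\tau$ be its duration. Then $\xi_1(t)=Pe^t$. Define

$$E(\theta):=\int_0^\tau\frac{4\,|h(\xi_2(t),\xi_3(t)+\theta)|}{P^2e^{2t}}\,dt .$$

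By (11) and Tonelli's theorem, $\int_{\mathbb R}E(\theta)\,d\theta\le2\pi/P^2<\varepsilon^2$. Hence some $\theta\in[0,\varepsilon]$ has $E(\theta)<\varepsilon$.

We now construct a solution $x$ of (10) with the same input $u$. Set $x_3=\xi_3+\theta$, and $x_i=\xi_i$ for the other indices $2\le i\le m+1$. Solve the equation for $x_1$ backward from $x_1(\tau)=\xi_1(\tau)$. Then

$$x_1(t)-\xi_1(t)=-\int_t^\tau e^{t-s}\,\frac{h(\xi_2(s),\xi_3(s)+\theta)}{1+x_1(s)^2}\,ds .$$

As long as $|x_1-\xi_1|\le\varepsilon$ on $[t,\tau]$, we have $x_1(s)\ge Pe^s/2$ there. The right-hand side is then at most $E(\theta)<\varepsilon$ in magnitude. By continuity, $x_1$ exists on $[0,\tau]$ and $|x_1-\xi_1|<\varepsilon$.

Start the filters at zero. Each has peak-to-peak gain one, so each differs from its counterpart in $\xi$ by at most $\varepsilon$. Altogether $|x-\xi|\le\sqrt n\,\varepsilon\le\rho$.

With the noise $w:=\xi-x$, the routine reads $\xi$ and therefore applies $u$. Hence $x$ is the required run. ∎

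### D. Proof of Theorem 1

The linearization of (1) at the origin is $(A_\circ+B_\circ D\phi(0),\,B_\circ\psi(0))$. This pair is controllable, so Assumption 2 holds.

If $m=1$, a linear change of coordinates turns (1) into $\dot z_k=z_{k+1}$ for $k<n$ and $\dot z_n=\hat\phi(z)+\hat\psi(z)u$, where $\hat\psi$ never vanishes. Replacing $z$ by $-z$ if necessary, we have $\hat\psi>0$. Then Assumption 3 holds and Proposition 1 applies.

If $m=n$, then $b(x)$ is invertible. Proposition 2 and Theorem 2 give the result.

If $1<m<n$, take the plant (10). A controller satisfying (5) steers every ball into $\mathbb B_{d+1}$ under noise level $\bar w$. Put $\rho:=\bar w/2$. By Lemma 1, for every $P$ there is a routine whose runs from $\mathbb B_{P+\rho}$ with $|w|\le\rho$ all end in $\mathbb B_{d+1+\rho}$. For large $P$ this contradicts Proposition 3. ∎

## VII. Examples

Two examples show that the first part of Theorem 1 fails for simpler controllers, already when $m=1$.

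### A. Continuous static feedback

We apply the twisted coordinates used by Freeman [7] to the double integrator $\dot z_1=z_2$, $\dot z_2=u$. Let the measured state $x$ be obtained by rotating $z$ through the angle $|z|^2$. Let $\Sigma$ be the image of the half-line $\{z_1<0,\ z_2=0\}$ in the $x$-plane. This spiral meets the ray through any $x\ne0$ at a radius between $|x|$ and $\sqrt{|x|^2+2\pi}$. It therefore passes within $\pi/|x|$ of $x$.

Suppose that a continuous feedback $u=g(\tilde y)$ achieves ISS. Then $g$ has no zero on $\Sigma$, since a zero would be an equilibrium of the noise-free loop. If $g<0$ on $\Sigma$, noise-free solutions starting with $z_1<0$ and $z_2<0$ can never reach $z_2=0$, so they do not converge to the origin. Hence $g>0$ on $\Sigma$.

Start from $z=(P,1)$ with $P>0$. Let $\tilde y$ be a point of $\Sigma$ within $\pi/P$ of $x$, and renew it whenever $x$ has moved by $\pi/P$. Then $u>0$, $z_1(t)\ge P+t$ and $|w|\le2\pi/P$. The renewals can accumulate only if $x$ is unbounded. In either case $|x|$ exceeds every bound, which contradicts ISS.

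No static feedback for this plant can therefore satisfy [1, Assumption 4], although Theorem 1 provides a robust event-triggered stabilizer.

### B. Time-triggered and self-triggered control

Consider $\dot x=x^3+u$. Suppose a controller chooses $t_1>0$, and a bounded input on $[0,t_1]$, from $\tilde y(0)$ alone. The constant noise $w=-x(0)$ gives $\tilde y(0)=0$ for every initial state. For large $x(0)$, the solution escapes before $t_1$. Global ISS for this plant thus requires watching the measurement between transmissions, as (4) does.

## VIII. Conclusions

We have determined for which numbers of states and inputs global feedback linearizability guarantees input-to-state stabilization under measurement noise. It does so for one input and for full actuation, in any coordinates, and an event-triggered controller with a semi-global minimum inter-event time suffices. For every other number of inputs, arbitrarily small noise can defeat all causal controllers with bounded inputs. For general plants with a stabilizable linearization, the problem is equivalent to a finite-horizon search. Finding constructions with moderate gains, and treating partial or distributed measurements, remain open.

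## Appendix

### A. Proof of Lemma 1

Let $\mathcal C$, $\Theta$ and $M$ be as in Definition 1. Let $L$ be both a bound and a Lipschitz constant for $f$ on $\mathbb B_{M+\rho}\times\mathbb B_M\times\mathbb B_\rho$. Choose an integer $N$ such that $T_*:=\Theta/N$ satisfies $LT_*\le\rho/4$. Choose $\eta>0$ with $L\eta e^{L\Theta}\le\rho/8$. Let $\mathsf q$ be a map on $\mathbb R^n$ with finite range such that $|\mathsf q(y)-y|\le\rho/4$ on $\mathbb B_{M+2\rho}$.

The routine forms the signal $\hat y(t):=\mathsf q(\tilde y(kT_*))$ for $t\in[kT_*,(k+1)T_*)$. By causality, the restriction of $\hat u:=\mathcal C(\hat y)$ to this interval is known at time $kT_*$. Only finitely many such restrictions can occur for $k<N$.

Project each restriction pointwise onto $\mathbb B_M$. Approximate the result within $\eta/N$ in $L^1$ by a $\mathbb B_M$-valued step function. Since there are finitely many functions, one step length dividing $T_*$ serves for all of them. The routine uses this length as its period, applies the step functions, and stops at $\Theta$.

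Consider a run $x$ with $|x(0)|\le R$ and $\|\nu\|\le\rho$. Let $\xi$ solve $\dot\xi=f(\xi,\hat u,v)$ with $\xi(0)=x(0)$. Suppose that on some interval $[0,t]$

$$|x-\xi|\le\rho/4,\qquad|\hat y-\xi|\le2\rho.\tag{12}$$

Then $\xi$ is a closed-loop solution for $\mathcal C$ with measurement noise $\hat y-\xi$. Hence $|\xi|\le M$, and $|\hat u|\le M$ almost everywhere. Gronwall's inequality gives $|x-\xi|\le\rho/8$. Comparing with the latest instant $kT_*$, we obtain

$$|\hat y-\xi|\le\rho/4+\rho+\rho/8+LT_*<2\rho.$$

The same estimate holds at $t=0$ and immediately after each update of $\hat y$. Both inequalities in (12) are thus improved by a fixed margin, and by right-continuity they hold on all of $[0,\Theta]$. Hence $|x|\le M+\rho$ throughout, and $|x(\Theta)|\le R'+\rho$. ∎

### B. Proof of Theorem 2

To prove i)⇒ii), define $\varrho(r)$ by $\gamma_0(2\varrho(r))+\varrho(r)=r/4$. Then apply Lemma 1 with $R=2r$ and $\rho=\varrho(r)$.

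To prove iii)⇒i), fix $R$ and $\rho$. Modify the stabilizer so that it applies $u=0$ forever once a bound in (b), with $\Delta=\max\{R,\rho\}$, is violated. This defines a causal controller and leaves the relevant solutions unchanged. By (3), item i) holds with $\gamma_0(\rho)=\gamma(\rho)+\rho$.

It remains to prove ii)⇒iii).

*1) A local controller.* Choose $K$ such that $A_*+B_*K$ is Hurwitz. Apply $u=K\tilde y(kT_0)$ with a fixed period $T_0$. For $\nu=0$, the map $x(0)\mapsto x(T_0)$ is $C^1$ near the origin. Its Jacobian at the origin is $I+T_0(A_*+B_*K)+O(T_0^2)$. For small $T_0$, this map is therefore a contraction near the origin in a suitable norm.

By Gronwall's inequality, $\nu$ changes the solution over one period by at most a constant times $\|\nu\|$. Summing a geometric series gives $\delta,\lambda>0$ and $c\ge1$ such that

$$|x(t)|\le ce^{-\lambda t}|x(0)|+c\|\nu\|\qquad\text{if }|x(0)|\le\delta\text{ and }\|\nu\|\le\delta.\tag{13}$$

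*2) The supervisor.* For integers $j\ge0$, put

$$r_j:=2^j\frac{\delta}{8c},\qquad\rho_j:=\min\{\varrho(r_j),\,r_j/4\}.$$

The sequence $\rho_j$ increases to infinity. For $j\ge1$, take an $(r_j,\varrho(r_j))$-search, with period $T_j$, input bound $U_j$ and maximal duration $\Theta_j$. Choose $M_j>r_j$ such that $|x|+\rho_j<M_j$ along its runs with $|x(0)|\le2r_j$ and $\|\nu\|\le\rho_j$. Put $M_0:=\delta/2$ and $U_0:=|K|M_0$.

The controller works in *episodes*. The first starts at $t=0$, and each later one starts at the transmission that ends its predecessor. The *level* of an episode is the least $j\ge0$ such that its first sample satisfies $|\tilde y|\le r_j$. During the episode, (4) is used with $(T,M)=(T_j,M_j)$.

- At level $0$, the local controller is applied. The episode ends at the first alarm.
- At level $j\ge1$, the $j$-th search is applied. The episode ends at the first transmission that is an alarm, or has $|\tilde y|\le r_{j-1}$, or at which the search stops.

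Fix $x(0)$ and $\nu$, and put $s:=\|\nu\|$. Call an episode of level $j$ *adequate* if $s\le\rho_j$. This notion is used only in the analysis.

*3) Adequate episodes.* An adequate episode starts with $|x|\le\frac54r_j$.

If $j\ge1$, the run of the search has $|\tilde y|<M_j$, so no alarm interrupts it. It has a sample with $|x|\le r_j/4$, and there $|\tilde y|\le r_{j-1}$. This is not its first sample, by the definition of the level. The episode therefore keeps $|x|\le M_j$, lasts at most $\Theta_j$, and is followed by an episode of lower level.

If $j=0$, then (13) gives $|\tilde y|\le2cr_0<M_0$. The episode never ends, and (13) holds from its start.

*4) Inadequate episodes.* These occur only if $s>\rho_0$. Let $C$ be the largest of the numbers $M_j$, $U_j$ and $T_jM_j$ over the finitely many $j$ with $\rho_j<s$. Every holding interval $[t_k,t_{k+1}]$ of an inadequate episode starts with $|\tilde y(t_k)|\le C$ and uses $|u|\le C$.

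Let $F\ge1$ bound $|f|$ on $\mathbb B_{C+s+1}\times\mathbb B_C\times\mathbb B_s$. For $t-t_k\le1/F$ we have $|x(t)|\le C+s+1$. At later times before $t_{k+1}$, rule (4) gives $|\tilde y(t)|<CF$. Hence the solution does not escape, and throughout the episode

$$|x|\le\Gamma(s):=CF+s+1.$$

We may take $\Gamma$ nondecreasing. Let $J(s)$ be the least $j$ with $r_j\ge\Gamma(s)+s$. The next episode has level at most $J(s)$.

By 3), adequate episodes lower the level. So, from the start of the first inadequate episode onward,

$$|x|\le\Gamma^*(s):=\max\{\Gamma(s),M_0,\ldots,M_{J(s)}\}.\tag{14}$$

For $s\le\rho_0$ we set $\Gamma^*(s):=0$.

*5) The stability estimate.* Consider the maximal initial string of adequate episodes of positive level. If it is nonempty and its first level is $j$, then $r_j/2<|x(0)|+r_j/4$. Thus $r_j<4|x(0)|$, and in particular $|x(0)|>r_0/2$.

For $R\ge0$, let $\Theta^*(R)$ be the sum of the $\Theta_j$, and $M^*(R)$ the maximum of the $M_j$, over all $j\ge1$ with $r_j<4R$. Both are zero if there is no such $j$. Since its levels strictly decrease, the string ends at a time $t^*\le\Theta^*(|x(0)|)$. During the string, $|x|\le M^*(|x(0)|)$.

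The next episode is either inadequate, in which case (14) applies, or adequate of level $0$. In the second case (13) applies from $t^*$. Moreover $|x(t^*)|\le3|x(0)|$, because either $t^*=0$, or $|x(t^*)|\le\frac54r_0$ and $|x(0)|>r_0/2$. In all cases,

$$|x(t)|\le\big(M^*(|x(0)|)+3c|x(0)|\big)\,e^{\lambda\Theta^*(|x(0)|)}\,e^{-\lambda t}+cs+\Gamma^*(s).$$

The functions of $|x(0)|$ and of $s$ on the right are finite and nondecreasing, and they tend to zero at zero. They are therefore bounded above by $\mathcal K_\infty$ functions. This gives (3) on the union of all holding intervals.

*6) Inter-event times and completeness.* Suppose $|x(0)|\le\Delta$ and $s\le\Delta$. By (3), $|\tilde y|\le Y:=\alpha(\Delta)+\gamma(\Delta)+\Delta$. So only levels in a finite set determined by $\Delta$ can occur, and the input is bounded accordingly. By (4),

$$t_{k+1}-t_k\ge\min_j\,T_j\min\{1,M_j/Y\}>0,$$

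where the minimum is over that set. This proves (b), and it shows that the solution is defined for all $t\ge0$.

*7) Vanishing perturbations.* Suppose $\nu(t)\to0$. The controller carries no memory from one episode to the next. If there are infinitely many episodes, (3) can therefore be applied from arbitrarily late starting times, and $x(t)\to0$.

Otherwise, the last episode has level $0$ and contains no alarm. Its late samples satisfy $|x|\le M_0+|w|\le\delta$. Applying (13) from these samples gives $x(t)\to0$ again. ∎
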